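# A Short Proof of Permutation Recovery for DNA Data Storage at Small Deletion Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNA storage system returns several noisy *reads* of each stored strand, in no particular order. The *permutation recovery problem* asks the receiver to match every read to the address of its strand. For uniformly random data and the binary deletion channel, Singhvi et al. gave thresholds on the data length and on the number of reads for recovery with probability $1-\epsilon$.

We give a short proof of their theorem from one application of McDiarmid's inequality and two first-moment bounds. Like the original argument, it requires deletion probability $p<(1-\gamma_2)/(2-\gamma_2)$, where $\gamma_2$ is the Chvátal–Sankoff constant. With addresses of length $n$, we obtain the original thresholds for every $\epsilon\ge e^{-38n}$. We also obtain a simpler length threshold, which is smaller in that range and valid for every $\epsilon$.

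Finally, we show that the original statement is false for some exponentially small $\epsilon$. A restriction of this form on the original thresholds is therefore unavoidable.

## I. Introduction

DNA can store data at high density for a long time, but only as an unordered pool of short *strands*. Each strand therefore carries an *address* in front of its data. Sequencing produces several noisy reads of each strand. Since the errors affect the addresses too, the receiver must work out where each read came from.

In [5], [6], the authors group the reads by clustering them. In [3], the authors use the addresses alone, extending the bee identification problem of [4]. In [2], addresses and data are used together over the erasure channel, and in [1], Singhvi, Gupta, Boruchovsky, Goldberg, Kiah and Yaakobi carry this approach over to deletions. Their main result [1, Theorem 1] asserts that, given enough reads, data of length linear in the address length suffices to identify all of them. We know of no other proof of this result. The clustering test of [7] works for every fixed $p<1$, but its error bound for data length $L$ is $\exp(-\Theta(L^{1/3}))$, which does not give a linear threshold.

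The argument in [1] first confines the lengths of all reads to a window. It then applies a second concentration inequality to longest common subsequences, removes the conditioning, and solves the resulting inequality for $L$.

In this paper, we observe that the length of the shortest common supersequence of two reads is concentrated over the data and the deletions *jointly*. This makes the window and the conditioning unnecessary. One short lemma replaces Lemmas 2–4 and Corollaries 1–2 of [1], and solving for $L$ amounts to taking a logarithm.

The proof covers the same range of $p$ as the argument in [1]. It gives the thresholds of [1] whenever $\epsilon\ge e^{-38n}$, which includes every $\epsilon\ge10^{-16}$ at every $n$. For smaller $\epsilon$ we prove the theorem with a corrected length threshold, and we show that the printed one can fail.

We take from [1], [2] the division into partitioning and labelling, and from [1] the supersequence test. A union bound over all pairs of reads appears for erasures in [2, Lemma 7]. Superadditivity and bounded differences are classical tools for common subsequences; see [9] and [11, Ch. 1].

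## II. Problem Formulation

Let $\mathcal A=\{\boldsymbol x_1,\dots,\boldsymbol x_M\}\subseteq\{0,1\}^n$ be a set of $M$ addresses, and write $[M]=\{1,\dots,M\}$. Strand $i$ is the pair $(\boldsymbol x_i,\boldsymbol d_i)$, where the data parts $\boldsymbol d_i$ are independent and uniform in $\{0,1\}^L$. Each strand passes $N$ times through $\mathsf{BDC}(p)$, which deletes every bit independently with probability $p$.

The receiver knows $\mathcal A$ and sees the reads $(\boldsymbol x'_j,\boldsymbol d'_j)$, $j\in[MN]$, in uniformly random order. An *$N$-permutation* is a map $[MN]\to[M]$ that takes each value $N$ times. The *true* $N$-permutation $\pi$ sends each read to its strand. The following problem is studied in [1], [2].

**Problem 1.** Given $p$, $\epsilon$ and $\mathcal A$, determine pairs $(L,N)$ for which the receiver can find $\pi$ with probability at least $1-\epsilon$.

We write $\mathsf{SCS}$ for a shortest common supersequence and $\mathsf{LCS}$ for a longest common subsequence, so that
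$$|\mathsf{SCS}(\boldsymbol u,\boldsymbol v)|=|\boldsymbol u|+|\boldsymbol v|-|\mathsf{LCS}(\boldsymbol u,\boldsymbol v)|.$$
Let $a(k,\ell)$ be the expected $\mathsf{LCS}$ length of two independent uniform binary words of lengths $k$ and $\ell$. The Chvátal–Sankoff constant [9] is
$$\gamma_2=\lim_{m\to\infty}\frac{a(m,m)}m=\sup_{m\ge1}\frac{a(m,m)}m .$$
It satisfies $0.788\le\gamma_2\le0.8263$ [10]. We use these bounds only to evaluate numerical constants. Put
$$\psi\triangleq(1-p)(2-\gamma_2)-1 .$$
The condition $\psi>0$ means $p<(1-\gamma_2)/(2-\gamma_2)$. It holds for $p\le0.147$ and implies $p<0.175$.

We now recall the thresholds of [1]. Let $0<\epsilon<1$ and $0<\epsilon_1,\epsilon_2<\epsilon/2$. Let $\zeta_{ik}$ be the probability that a channel output of $\boldsymbol x_i$ is a subsequence of $\boldsymbol x_k$, and put
$$q_i\triangleq1-\prod_{k\ne i}\left(1-\zeta_{ik}^N\right).$$
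Then $N_{\mathsf{Th}}$ is the least $N\ge1$ with $\sum_iq_i\le\epsilon_2$. Each $q_i$ is nonincreasing in $N$, so this inequality holds for all $N\ge N_{\mathsf{Th}}$. The length threshold is
$$L_{\mathsf{Th}}\triangleq\frac{2n}{\psi^2}\left(\phi+2\sqrt{\frac1n\ln\frac{2N}{\epsilon_1^{1/N}}}\right)^2,\qquad \phi\triangleq\gamma_2+2+2\sqrt{\frac{N+2}{N}\ln2}.$$
It is introduced in [1, Lemma 5] under the side condition
$$n>\frac N{N-1}\log_2\frac{2N^2}{\epsilon_1^{1/N}}.\tag{1}$$

Theorem 1 of [1] states that $\pi$ can be found with probability at least $1-\epsilon$ when $L\ge L_{\mathsf{Th}}$ and $N\ge N_{\mathsf{Th}}$. The assumption $\psi>0$ is implicit there: the proof of [1, Lemma 4] needs it to make its deviation $\rho$ positive.

We use one concentration inequality.

**McDiarmid's inequality [8].** Let $S$ be a function of $m$ independent random variables that changes by at most $1$ when any one variable is changed. Then $P(S\le\mathbb E[S]-t)\le e^{-2t^2/m}$ for all $t>0$.

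Section III contains the whole proof of the recovery theorem. Section IV, on which that proof does not depend, shows that restrictions on $\epsilon$ and $p$ are needed.

## III. Uniqueness of the $N$-permutation

The receiver looks for an assignment of reads that is consistent with both the data and the addresses.

**Definition 1.** Reads $j$ and $k$ are *confusable* if $|\mathsf{SCS}(\boldsymbol d'_j,\boldsymbol d'_k)|\le L$. An $N$-permutation $\sigma$ is *valid* if

1. reads $j$ and $k$ are confusable whenever $\sigma(j)=\sigma(k)$, and
2. $\boldsymbol x'_j$ is a subsequence of $\boldsymbol x_{\sigma(j)}$ for every $j$.

A valid $N$-permutation is a partitioning together with a labelling, in the sense of [1, Definitions 3 and 4]. The true permutation is always valid. Hence the receiver finds it whenever no other is valid.

The first lemma shows that reads of different strands are rarely confusable.

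**Lemma 1.** *Let $\psi>0$, and let $\boldsymbol u,\boldsymbol v$ be the outputs of $\mathsf{BDC}(p)$ on two independent uniform words of length $L$. Then*
$$P\big(|\mathsf{SCS}(\boldsymbol u,\boldsymbol v)|\le L\big)\le e^{-\psi^2L}.$$

*Proof.* Let $S=|\mathsf{SCS}(\boldsymbol u,\boldsymbol v)|$. Each of the $2L$ input positions emits $0$, $1$ or nothing. These emissions are independent and determine $S$. If one emission changes, inserting the new symbol (if any) at the appropriate place in a common supersequence of the old pair gives a common supersequence of the new pair. So $S$ increases by at most $1$, and by symmetry it decreases by at most $1$.

Since common subsequences can be concatenated,
$$2a(k,\ell)=a(k,\ell)+a(\ell,k)\le a(k+\ell,k+\ell)\le\gamma_2(k+\ell).$$
Given their lengths, $\boldsymbol u$ and $\boldsymbol v$ are independent and uniform. Therefore
$$\mathbb E[S]\ge\left(1-\frac{\gamma_2}2\right)\mathbb E\big[|\boldsymbol u|+|\boldsymbol v|\big]=(2-\gamma_2)(1-p)L=L+\psi L.$$
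Apply McDiarmid's inequality with $m=2L$ and $t=\psi L$. ∎

For $i\ne k$, write $i\to k$ if all $N$ noisy addresses of strand $i$ are subsequences of $\boldsymbol x_k$. This event has probability $\zeta_{ik}^N$. Let $Z$ be the number of ordered pairs $(i,k)$ with $i\to k$. A wrong labelling needs at least two such pairs, and the next lemma bounds the probability of that.

**Lemma 2.** *If $\epsilon_2\le1/2$ and $N\ge N_{\mathsf{Th}}$, then $P(Z\ge2)\le\epsilon_2$.*

*Proof.* Let $s_i=\sum_{k\ne i}\zeta_{ik}^N$. Then $1-q_i\le e^{-s_i}\le1/(1+s_i)$. Since $q_i\le\epsilon_2\le1/2$, this gives $s_i\le q_i/(1-q_i)\le2q_i$. Hence $\mathbb E[Z]=\sum_is_i\le2\epsilon_2$, and Markov's inequality completes the proof. ∎

The recovery theorem follows from the two lemmas.

**Theorem 1.** *Let $\psi>0$, $0<\epsilon<1$, $0<\epsilon_1,\epsilon_2<\epsilon/2$ and $N\ge N_{\mathsf{Th}}$. Suppose that either*

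*(a) $L\ge L^*\triangleq\psi^{-2}\ln(M^2N^2/\epsilon)$, or*

*(b) $L\ge L_{\mathsf{Th}}$ and $\epsilon\ge e^{-38n}$.*

*Then, with probability at least $1-\epsilon$, the true permutation is the only valid $N$-permutation, and so the receiver identifies it.*

*Proof.* (a) There are at most $M^2N^2/2$ pairs of reads from different strands. By Lemmas 1 and 2, outside an event of probability at most
$$\tfrac12M^2N^2e^{-\psi^2L}+\epsilon_2\le\tfrac{\epsilon}{2}+\epsilon_2<\epsilon,$$
no such pair is confusable and $Z\le1$. Assume both, and let $\sigma$ be valid.

By condition 1, each set $\sigma^{-1}(k)$ consists of reads of a single strand. It has $N$ elements, so it contains all the reads of that strand. Thus $\sigma=\tau\circ\pi$ for a permutation $\tau$ of $[M]$. By condition 2, $i\to\tau(i)$ whenever $\tau(i)\ne i$. Since $Z\le1$, the permutation $\tau$ moves at most one point, so it is the identity. Hence $\sigma=\pi$.

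(b) We have $\phi>2.788+2\sqrt{\ln2}>4.45$, so $2\phi^2>39.6$. Dropping the cross term in the square that defines $L_{\mathsf{Th}}$ gives
$$\psi^2L_{\mathsf{Th}}\ge39.6\,n+8\ln\frac{2N}{\epsilon_1^{1/N}}.\tag{2}$$
On the other hand, $M\le2^n$ and $\epsilon\ge e^{-38n}$ give $\psi^2L^*\le39.4\,n+2\ln N$. So $L_{\mathsf{Th}}>L^*$, and (a) applies. ∎

**Remark 1.** The theorem does not need the side condition (1). If (1) does hold, then $\epsilon>2^{-n(N-1)}$, so the restriction on $\epsilon$ in (b) is automatic for $N\le55$. If $\epsilon_1^{1/N}$ is replaced by $\epsilon_1$ in the definition of $L_{\mathsf{Th}}$, the right side of (2) exceeds $\psi^2L^*$ for every $\epsilon$. With this one correction, (b) holds with no restriction on $\epsilon$.

**Remark 2.** On the event used in the proof, $\pi$ can be found in polynomial time. The connected components of the confusability graph are the sets of reads of the individual strands. Their addresses are given by the unique perfect matching between components and addresses that respects condition 2.

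## IV. Limits of the Original Threshold

The term $\epsilon_1^{1/N}$ in $L_{\mathsf{Th}}$ comes from a step in the proof of [1, Lemma 5] that treats the $N$ reads of a strand as confusable independently of one another. However, these reads share their data and are compared with the same other reads. The next proposition shows that the resulting statement is false for some exponentially small $\epsilon$, whatever the receiver does.

**Proposition 1.** *Fix $p>0$ with $\psi>0$, and set*
$$\epsilon=(p/2)^{130n/\psi^2},\quad\epsilon_1=\epsilon_2=\epsilon/3,\quad N=\lceil2^{n/3}\rceil,\quad L=\lceil L_{\mathsf{Th}}\rceil .$$
*For all sufficiently large $n$ and every $\mathcal A$ with $M\ge2$, both (1) and $N\ge N_{\mathsf{Th}}$ hold, yet every receiver fails with probability greater than $\epsilon$. This remains true if the receiver only has to output the multiset of reads of each strand.*

*Proof.* We first check the hypotheses. Since $\epsilon_1^{1/N}\to1$, the right side of (1) is $2n/3+O(1)$, so (1) holds for large $n$.

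An address with no deletions is not a subsequence of another address, so $\zeta_{ik}\le1-(1-p)^n$ for $i\ne k$. Also $2^{1/3}(1-p)>1.03$, because $p<0.175$. Hence, for large $n$,
$$\sum_iq_i\le\sum_{i}\sum_{k\ne i}\zeta_{ik}^N\le4^n\exp(-1.03^n)\le\epsilon_2 ,$$
that is, $N\ge N_{\mathsf{Th}}$. Further,
$$\frac{\psi^2L}n\longrightarrow2\left(\gamma_2+2+2\sqrt{\ln2}+2\sqrt{\tfrac13\ln2}\right)^2<64 .$$
Since $\psi\le1$, it follows that $n+L<65n/\psi^2$ for large $n$.

Now let $B$ be the event that

- $\boldsymbol d_1=\boldsymbol d_2=010^{L-2}$,
- the first transmission of strand 1 deletes everything except the first data bit, and
- the first transmission of strand 2 deletes everything except the second data bit.

As $1-p\ge p$,
$$P(B)=2^{-2L}\left(p^{n+L-1}(1-p)\right)^2\ge(p/2)^{2(n+L)}>\epsilon .$$
Exchanging these two deletion patterns pairs the outcomes in $B$ one-to-one with equally likely outcomes outside $B$. Paired outcomes give the same multiset of all reads, but different multisets of reads of strand 1. The receiver's conditional success probabilities on the two therefore sum to at most $1$. So it fails with probability at least $P(B)$. ∎

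Thus, for each fixed $p>0$ with $\psi>0$, the restriction $\epsilon\ge e^{-38n}$ in Theorem 1(b) is best possible up to the constant in the exponent. We do not determine the best constant.

**Remark 3.** Although $L_{\mathsf{Th}}$ is also defined for $\psi<0$, some restriction on $p$ is needed even for fixed $\epsilon$. Take $\mathcal A=\{0^n,1^n\}$, $p=1-1/n$, $N=n$, $\epsilon=1/4$, $\epsilon_1=\epsilon_2=1/10$ and $L=\lceil L_{\mathsf{Th}}\rceil$. For large $n$, condition (1) holds and $\sum_iq_i=2p^{n^2}\le\epsilon_2$. Since $\psi\to-1$, we have $L=O(n)$, so the probability $p^{n+L}$ that a given read is empty stays bounded away from $0$. With probability tending to $1$, both strands then have an empty read. Exchanging these two reads gives an equally likely permutation, so no receiver finds $\pi$ with probability above $1/2+o(1)$.
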